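\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Lh}{\widehat{\mathcal L}}
\newcommand{\qh}{\widehat q_\theta}
\newcommand{\tb}{\overline\theta}
\newcommand{\wb}{\overline w}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}

\title{A Short Proof of the Two-Sided ELBO Bound for Finite Mixture Models via Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Yang proved matching upper and lower bounds for the mean-field evidence lower bound (ELBO) of an over-specified mixture of exponential families. This work gives a short, self-contained proof of their theorem, built on Stirling's formula and the inequalities of Jensen and Markov. The proof uses no Laplace expansion, tests, uniform law of large numbers or Wasserstein inequality. It also shows that the lower bound holds for every sample, that the upper bound fails with exponentially small probability, and that neither a smooth prior nor a quantitative form of identifiability is needed.
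\end{abstract}

\noindent{\it Keywords:} Finite mixture models; Evidence lower bound; Mean-field approximation; Hellinger affinity.

\section{Introduction}

Deciding how many components a mixture needs is a standard problem of model selection. It is delicate because a mixture with too many components is singular. A surplus component can be given zero weight or placed on top of another one, and the usual derivation of the Bayesian information criterion then breaks down. A practical alternative is to fit each candidate by mean-field variational Bayes and compare the resulting evidence lower bounds (ELBOs). To justify this procedure, one has to know what the ELBO charges for a surplus component.

The main theorem of \citet[Theorem~2]{WY} answers this question for components from an $m$-dimensional exponential family and a symmetric Dirichlet prior with parameter $\phi_0$ on the weights. Each surplus component costs $\min\{\phi_0,(m+1)/2\}\log n$. More precisely, the theorem gives upper and lower bounds with this penalty, which differ by a bounded term and the log-likelihood ratio at the variational mean. The purpose of the present paper is to prove it by elementary means.

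\subsection{Related literature}

For conjugate priors, \citet{WW06,WW07} expressed the penalty through the expected numbers of observations assigned to the components. They found the threshold $(m+1)/2$ and introduced the two configurations, with emptied and with duplicated components, that give the lower bound. Their bounds do not match below the threshold. \citet{WY} closed the gap by showing that the number of components with non-negligible variational weight is at least the true number. For this they use the Hellinger risk bound of \citet{PBY}, which rests on tests and covering numbers, and transfer it to the weights by an inequality between total variation and Wasserstein distances. To allow non-conjugate priors, they apply a Laplace expansion with remainder to four integrals and solve for class probabilities with prescribed variational means.

More recently, \citet{PLH} obtained weak limits of the variational mixing measure, a finer question than ours. They maximize out the parameter block, prove an upper bound valid for all data (their equation (74)), and compare it with an emptied and a duplicated configuration. Our inequality~\eqref{envelope} is of the same type as that bound. Their standing assumptions, which serve to localize the estimator, include an integrable envelope for relative derivatives of the kernel, a Glivenko--Cantelli property and second-order identifiability. The last of these excludes location-scale Gaussian mixtures, which the theorem of Wang and Yang covers.

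We keep the outline shared by these works, and we borrow two further ideas. The first is to bound the ELBO from below by using the true conditional law of the labels, as in \citet{W12}. The second is to avoid tests by integrating the square root of the likelihood ratio against the prior. This device appears in \citet{WH}, who control the other square root by the maximized likelihood; see also \citet{Z06}. It was applied to tempered variational posteriors by \citet{AR} and \citet{YPB}.

\subsection{Our contributions}

The proof is shortened by two observations. First, the integrals over component parameters need not be expanded around their modes. Jensen's inequality removes the linear term of the exponent at the two points that occur in the theorem. At a true parameter it does so by the symmetry of a small cube, and at the variational mean by the definition of a mean. We therefore never locate a mode, compare it with a mean, or distinguish small counts from large ones.

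Second, it is unnecessary to prove that the variational posterior is consistent. The square-root device handles one half of the log-likelihood. By concavity, the other half is bounded through the likelihood at the variational mean, which already appears in the upper bound and needs no estimate. Consequently, if the variational posterior favors mixtures with too few components, the upper bound holds with a margin of order $n$. If it does not, the bound follows by counting the large weights.

Section~\ref{sec:back} recalls the variational identities, and Section~\ref{sec:results} states the assumptions and results. Appendix~\ref{app:tech} records the two observations as lemmas, and Appendix~\ref{app:proofs} contains all proofs.

\section{Background}\label{sec:back}

\subsection{Notation}

Let $g(x;\eta)=\exp\{\eta^TT(x)-T_0(x)-A(\eta)\}$ be a canonical exponential family of positive densities with respect to a measure $\mu$, with $\eta\in\mathbb R^m$. Write $[K]=\{1,\dots,K\}$. For a probability vector $\bm w$ and $\theta=(w_k,\eta_k)_{k=1}^K$, the mixture density and mixing measure are
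\[
p(x\,|\,\theta)=\sum_{k=1}^Kw_k\,g(x;\eta_k),\qquad G(\theta)=\sum_{k=1}^Kw_k\,\delta_{\eta_k}.
\]
The parameter space $\Theta$ consists of those $\theta$ with all $\eta_k$ in a set $\Omega\subset\mathbb R^m$, and $\Pi$ is the prior on $\Theta$. The data are $X^n=(X_1,\dots,X_n)$ and the latent labels are $S^n\in[K]^n$, so that $p(X^n,s^n\,|\,\theta)=\prod_iw_{s_i}g(X_i;\eta_{s_i})$. We denote the Kullback--Leibler divergence by $\KL$ and set $0\log0=0$.

\subsection{Variational approximation in mixture models}

The mean-field family consists of all product laws $q_\theta\otimes q_{S^n}$. To a law $q_{S^n}$ we attach the function
\begin{equation}\label{F}
F(\theta)=\E_{q_{S^n}}\log\frac{p(X^n,S^n\,|\,\theta)}{q_{S^n}(S^n)}
=\log p(X^n\,|\,\theta)-\KL\big(q_{S^n}\,\big\|\,p(\cdot\,|\,X^n,\theta)\big),
\end{equation}
familiar from the EM algorithm \citep{NH}. Thus $F(\theta)\le\log p(X^n\,|\,\theta)$, with equality when $q_{S^n}$ is the conditional law of the labels under $\theta$. Put $n_k=\sum_iq_{S^n}(S_i=k)$ and $t_k=\sum_iq_{S^n}(S_i=k)\,T(X_i)$. Then $\sum_kn_k=n$ and
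\begin{equation}\label{sep}
F(\theta)=\sum_{k=1}^K\big\{n_k\log w_k+f_k(\eta_k)\big\}+\text{const},\qquad f_k(\eta)=t_k^T\eta-n_kA(\eta),
\end{equation}
where the constant does not depend on $\theta$. Both formulas hold whenever all $A(\eta_k)$ are finite. Since $A$ is convex, $F$ is concave.

The ELBO is $\mathcal L(q_\theta\otimes q_{S^n})=\E_{q_\theta}F-\KL(q_\theta\|\Pi)$. It equals $\log\int e^Fd\Pi-\KL(q_\theta\|\Pi_F)$, where $\Pi_F$ is the probability measure proportional to $e^F\Pi$. Hence its maximum $\Lh$, and any maximizer $\qh\otimes\widehat q_{S^n}$, satisfy
\begin{equation}\label{gibbs}
\Lh=\max_{q_{S^n}}\,\log\int_\Theta e^{F}d\Pi,\qquad\quad \qh(d\theta)=e^{\widehat F(\theta)-\Lh}\,\Pi(d\theta),
\end{equation}
where $\widehat F$ is the function attached to $\widehat q_{S^n}$ \citep[cf.][]{Beal}. Under the assumptions below the maximum is attained, because the integral is continuous in $q_{S^n}$, which ranges over a finite-dimensional simplex. We write $\tb=(\wb_k,\overline\eta_k)_{k=1}^K$ for the mean of $\qh$.

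\section{Theoretical Results}\label{sec:results}

From now on, $X_1,\dots,X_n$ are independent with density $p^*=\sum_{k=1}^{K^*}w_k^*\,g(\cdot\,;\eta_k^*)$. The $\eta_k^*$ are distinct, $w^*_{\min}=\min_kw_k^*>0$, and $G^*$ is the true mixing measure. The fitted number of components $K\ge K^*$ is fixed.

\subsection{Assumptions}

\noindent{\bf Assumption P:} Under $\Pi$, the variables $\bm w,\eta_1,\dots,\eta_K$ are independent. The vector $\bm w$ is Dirichlet$(\phi_0,\dots,\phi_0)$ with $\phi_0>0$. Each $\eta_k$ has a Lebesgue density $\pi_\eta$ on $\Omega$ with $0<B_1\le\pi_\eta\le B_2<\infty$.

\medskip
\noindent{\bf Assumption A:}
\begin{enumerate}
\item (\emph{Parameter space}) $\Omega$ is compact, and the $\eta_k^*$ are interior points of it.
\item (\emph{Regularity}) $A$ is finite on a neighborhood of $\Omega$, and $\nabla^2A$ is positive definite on $\Omega$.
\item (\emph{Identifiability}) If $\theta\in\Theta$ and $p(\cdot\,|\,\theta)=p^*$ almost everywhere, then $G(\theta)=G^*$.
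\end{enumerate}

The interior condition is not listed by \citet{WY}, but their proof uses it: they prescribe the variational mean $\eta_k^*$, a step they justify only for interior points. Example~\ref{ex} below shows that the theorem is false if the condition is omitted. Everything else is contained in their assumptions, with differentiability on $\Omega$ understood, as usual, on a neighborhood. We do not need their smoothness condition on $\pi_\eta$ or their lower bound on total variation by a Wasserstein distance.

The set $\Omega$ need not be convex. Its convex hull $\Omega_c$ is a compact subset of the interior of the convex set $\{A<\infty\}$. On this interior $A$ is smooth, and $\nabla^2A(\eta)$ is the covariance matrix of $T$ under $g(\cdot\,;\eta)$. These laws have the same null sets, so the covariance is nonsingular at every such $\eta$. By compactness, there are constants $0<a\le b$ such that
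\begin{equation}\label{hess}
a\|y\|^2\le y^T\nabla^2A(\eta)\,y\le b\|y\|^2\qquad\text{for all }\eta\in\Omega_c,\ y\in\mathbb R^m .
\end{equation}

\subsection{Large sample properties of ELBO}

Let $\Delta_n=\log p(X^n\,|\,\tb)-\log p^*(X^n)$ be the log-likelihood ratio at the variational mean.

\begin{theorem}[Two-sided bound of ELBO]\label{main}
Under Assumptions P and A, there are constants $C_1$, $C_2$ (given in Appendix~\ref{app:main}) and $c>0$, independent of $n$, with the following property. For all sufficiently large $n$, with probability at least $1-e^{-cn}$, every maximizer of the ELBO satisfies
\[
-\lambda\log n+C_1-\mathcal O(n^{-1})\ \le\ \Lh-\log p^*(X^n)\ \le\ -\lambda\log n+\Delta_n+C_2,
\]
where the $\mathcal O(n^{-1})$ term is nonrandom and
\[
\lambda=\begin{cases}(K-K^*)\phi_0+\dfrac{mK^*+K^*-1}{2},&\phi_0<\dfrac{m+1}2,\\[2ex]
\dfrac{mK+K-1}{2},&\phi_0\ge\dfrac{m+1}2.\end{cases}
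\]
The lower bound holds for every sample, and so does the upper bound when $\phi_0\ge(m+1)/2$.
\end{theorem}

Theorem~2 of \citet{WY} asserts such bounds with probability $1-n^{-1/2}$ and an additional remainder $\mathcal O(\sqrt{\log n/n})$ on the right, so it follows from Theorem~\ref{main}. Their model selection results combine this theorem with a separate bound on $\Delta_n$, which we do not revisit.

\begin{example}[A true parameter on the boundary]\label{ex}
Take $K=K^*=1$, components $\mathcal N(\eta,1)$, the uniform prior on $\Omega=[0,1]$, and $\eta_1^*=0$. All the assumptions listed by \citet{WY} hold, and $\lambda=1/2$. The variable $Z=n^{-1/2}\sum_iX_i$ is standard normal, and when $Z<0$,
\[
\Lh-\log p^*(X^n)=\log\int_0^1e^{\sqrt nZ\eta-n\eta^2/2}\,d\eta\le-\tfrac12\log n-\log|Z| .
\]
Whatever the value of $C_1$, the lower bound fails for large $n$ on the event $\{Z<-e^{1-C_1}\}$, whose probability is positive and does not depend on $n$.
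\end{example}

\subsection{Behavior of the mixing weights}

\citet{WY} extract from their proof a result on the emptying of surplus components, parallel to that of \citet{RM} for the exact posterior. The short proof yields it as well. Put $\gamma=\phi_0-(m+1)/2$.

\begin{corollary}[Stability of mixing weights]\label{weights}
Suppose Assumptions P and A hold, and order the components so that $\wb_1\ge\dots\ge\wb_K$. There is a constant $C$ such that, for large $n$ and with probability at least $1-e^{-cn}$,
\[
\sum_{k>K^*}\wb_k\le\frac{C\,e^{\Delta_n/|\gamma|}}{n}\quad\text{if }\gamma<0,\qquad\qquad
\wb_K\ge\frac{e^{-\Delta_n/\gamma}}{C}\quad\text{if }\gamma>0 .
\]
\end{corollary}

On the event $\Delta_n\le C_3\log\log n$, these bounds imply those of their Corollary~5, in which the power of $\log n$ is $(C_3+1)/|\gamma|$.

\appendix

\section{Technical highlights}\label{app:tech}

Assumptions P and A are in force throughout. The first lemma takes the place of the Laplace expansions. Its bounds do not depend on $t$, and it allows any $\nu\ge0$. Set $\beta=2\pi B_2^{2/m}/a$, with the convention $\beta/0=\infty$.

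\begin{lemma}[Component integrals]\label{comp}
Let $f(\eta)=t^T\eta-\nu A(\eta)$ with $t\in\mathbb R^m$ and $\nu\ge0$, and let $J(\xi)=\int_\Omega e^{f(\eta)-f(\xi)}\pi_\eta(\eta)\,d\eta$ for $\xi\in\Omega_c$.
\begin{enumerate}
\item[(i)] If $N>0$ and $\Omega$ contains the cube of side $N^{-1/2}$ centered at $\xi$, then
\[J(\xi)\ge B_1N^{-m/2}e^{-mb\nu/(24N)}.\]
\item[(ii)] If $\xi$ is the mean of the probability density proportional to $e^f\pi_\eta$, then
\[J(\xi)\le\min\{1,\beta/\nu\}^{m/2}.\]
\end{enumerate}
\end{lemma}

The second lemma takes the place of the consistency theory. It is the only point at which the proof uses the distribution of the data.

\begin{lemma}[Mass away from the truth]\label{away}
Let $\B\subset\Theta$ be a closed set containing no $\theta$ with $p(\cdot\,|\,\theta)=p^*$ almost everywhere. There is $c>0$ such that, for every $n$, with probability at least $1-e^{-cn}$, every maximizer with $\qh(\B)\ge1/2$ satisfies
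\[
2\big\{\Lh-\log p^*(X^n)\big\}\le\Delta_n-2cn .
\]
\end{lemma}

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{comp}}

Let $h(\eta)=\nabla f(\xi)^T(\eta-\xi)$. By Taylor's theorem and~\eqref{hess}, for $\eta\in\Omega$,
\[
-\frac{b\nu}2\|\eta-\xi\|^2\le f(\eta)-f(\xi)-h(\eta)\le-\frac{a\nu}2\|\eta-\xi\|^2 .
\]
(i) Let $U$ be uniform on the cube. Then $\E h(U)=0$ and $\E\|U-\xi\|^2=m/(12N)$, so Jensen's inequality gives
\[
J(\xi)\ge B_1N^{-m/2}\,\E e^{f(U)-f(\xi)}\ge B_1N^{-m/2}e^{-mb\nu/(24N)} .
\]
(ii) Let $U$ have density $e^{f-f(\xi)}\pi_\eta/J(\xi)$. Again $\E h(U)=0$, so $\E e^{-h(U)}\ge1$ and
\[
J(\xi)\le J(\xi)\,\E e^{-h(U)}\le\int_\Omega e^{-a\nu\|\eta-\xi\|^2/2}\pi_\eta(\eta)\,d\eta .
\]
The last integral is at most $1$, and also at most $B_2\{2\pi/(a\nu)\}^{m/2}=(\beta/\nu)^{m/2}$. \qed

\subsection{Proof of Lemma~\ref{away}}

By the Cauchy--Schwarz inequality, the affinity $\rho(\theta)=\int\sqrt{p(\cdot\,|\,\theta)\,p^*}\,d\mu$ is at most $1$ on $\Theta$ and less than $1$ on $\B$. It is continuous by Scheff\'e's lemma, since $|\rho(\theta)-\rho(\theta')|^2\le\int|p(\cdot\,|\,\theta)-p(\cdot\,|\,\theta')|\,d\mu$. As $\B$ is compact, there is $c>0$ with $\rho\le e^{-4c}$ on $\B$. The random variable
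\[
Y=\int_\Theta\Big\{\frac{p(X^n\,|\,\theta)}{p^*(X^n)}\Big\}^{1/2}e^{4cn\mathbf 1_\B(\theta)}\,\Pi(d\theta)
\]
therefore has expectation $\int\rho^n e^{4cn\mathbf 1_\B}\,d\Pi\le1$. By Markov's inequality, $\log Y\le cn$ with probability at least $1-e^{-cn}$.

Fix a sample in this event and any maximizer. We have $\log p(X^n\,|\,\theta)\ge\widehat F(\theta)$ by~\eqref{F}. Also $\Pi=e^{\Lh-\widehat F}\,\qh$ by~\eqref{gibbs}, since $\widehat F$ is finite $\Pi$-almost everywhere. Substituting these into $Y$ and applying Jensen's inequality,
\begin{align*}
cn\ge\log Y&\ge\log\E_{\qh}\exp\big\{\Lh-\tfrac12\widehat F-\tfrac12\log p^*(X^n)+4cn\mathbf 1_\B\big\}\\
&\ge\Lh-\tfrac12\E_{\qh}\widehat F-\tfrac12\log p^*(X^n)+4cn\,\qh(\B).
\end{align*}
By concavity, $\E_{\qh}\widehat F\le\widehat F(\tb)\le\log p^*(X^n)+\Delta_n$. Inserting this and $\qh(\B)\ge1/2$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{main}}\label{app:main}

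Recall that $\gamma=\phi_0-(m+1)/2$. Let $M=K^*$ if $\gamma<0$ and $M=K$ if $\gamma\ge0$, so that
\begin{equation}\label{lam}
\lambda=(K-M)\phi_0+\frac{mM+M-1}2=\frac{mK+K-1}2+\gamma(K-M).
\end{equation}
Put $N=n+K\phi_0$. Since $0\le\log N-\log n\le K\phi_0/n$ and $\lambda>0$, it suffices to prove the theorem with $\log N$ in place of $\log n$. We derive one formula for $\log\int e^Fd\Pi$, and then evaluate it at the truth and at the variational mean.

\medskip
\noindent{\bf Step 1: Decomposition.} Fix $q_{S^n}$ and put $u_k=(n_k+\phi_0)/N$, so that $\sum_ku_k=1$. Let $\theta^\circ=(v_k,\xi_k)_{k=1}^K$ be any mixture parameter with all $\xi_k\in\Omega_c$ and with $v_k>0$ whenever $n_k>0$. Let $J_k$ be the integral of Lemma~\ref{comp} for $f=f_k$. By~\eqref{sep} and the Dirichlet integral,
\[
\int e^Fd\Pi=e^{F(\theta^\circ)}\,\frac{\Gamma(K\phi_0)}{\Gamma(\phi_0)^K\,\Gamma(N)}\prod_{k=1}^K\Gamma(Nu_k)\,v_k^{-n_k}J_k(\xi_k),
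\]
where $0^0=1$. Stirling's formula \citep[Chapter~3]{Artin} states that, for all $x>0$,
\[
0<\log\Gamma(x)-\big\{(x-\tfrac12)\log x-x+\tfrac12\log2\pi\big\}<\frac1{12x}.
\]
Apply it to $\Gamma(N)$ and to each $\Gamma(Nu_k)$. With $C_{\phi_0}=\frac{K-1}2\log2\pi+\log\frac{\Gamma(K\phi_0)}{\Gamma(\phi_0)^K}$, this gives
\begin{equation}\label{master}
\log\int e^Fd\Pi=F(\theta^\circ)-\frac{K-1}2\log N+\sum_{k=1}^K\big\{D_k+\log J_k(\xi_k)\big\}+C_{\phi_0}+R,
\end{equation}
where
\[
D_k=(Nu_k-\tfrac12)\log u_k-n_k\log v_k,\qquad-\frac1{12N}\le R\le\frac K{12\phi_0}.
\]

\medskip
\noindent{\bf Step 2: Lower bound.} Form $\theta^\circ$ from the true mixture by splitting its last component into $M-K^*+1$ copies of equal weight, and then appending $K-M$ copies of weight zero. Take $q_{S^n}=p(\cdot\,|\,X^n,\theta^\circ)$. Then $F(\theta^\circ)=\log p^*(X^n)$ by~\eqref{F}.

For $k>M$ we have $n_k=0$ and $f_k=0$, so $J_k=1$ and $D_k=(\phi_0-\frac12)\log(\phi_0/N)$. For $k\le M$, the inequalities $u\log(u/v)\ge u-v$ and $u_k\le1$ give
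\[
D_k=Nu_k\log\frac{u_k}{v_k}-\frac12\log u_k+\phi_0\log v_k\ge N(u_k-v_k)+\phi_0\log v_k,
\]
and $\sum_{k\le M}N(u_k-v_k)=-(K-M)\phi_0$. Each $\xi_k$ is interior to $\Omega$, so Lemma~\ref{comp}(i) applies once $n$ exceeds a nonrandom threshold. Since $\sum_kn_k\le N$, it yields
\[
\sum_{k\le M}\log J_k(\xi_k)\ge M\log B_1-\frac{mM}2\log N-\frac{mb}{24}.
\]
Collecting terms in~\eqref{master}, and using~\eqref{gibbs} and~\eqref{lam}, we obtain for every sample
\begin{equation}\label{lower}
\Lh-\log p^*(X^n)\ge-\lambda\log N+C_1-\frac1{12N},
\end{equation}
with
\[
C_1=C_{\phi_0}+(K-M)\big\{(\phi_0-\tfrac12)\log\phi_0-\phi_0\big\}+\phi_0\sum_{k\le M}\log v_k+M\log B_1-\frac{mb}{24}.
\]

\medskip
\noindent{\bf Step 3: Upper bound.} Take $q_{S^n}=\widehat q_{S^n}$ and $\theta^\circ=\tb$. By~\eqref{sep} and~\eqref{gibbs}, $\qh$ is the product of the Dirichlet$(Nu_1,\dots,Nu_K)$ law and the densities proportional to $e^{f_k}\pi_\eta$. Hence $\wb_k=u_k\ge\phi_0/N$ and $D_k=(\phi_0-\frac12)\log\wb_k$. Since $(n_k+\phi_0)\min\{1,\beta/n_k\}\le\beta+\phi_0$, Lemma~\ref{comp}(ii) gives
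\[
\log J_k(\overline\eta_k)\le\frac m2\log\frac{\beta+\phi_0}{N\wb_k}.
\]
As $\widehat F(\tb)\le\log p(X^n\,|\,\tb)$, formula~\eqref{master} shows that, for every sample,
\begin{equation}\label{envelope}
\Lh-\log p^*(X^n)\le\Delta_n-\frac{mK+K-1}2\log N+\gamma\sum_{k=1}^K\log\wb_k+C_0,
\end{equation}
where $C_0=C_{\phi_0}+\frac K{12\phi_0}+\frac{mK}2\log(\beta+\phi_0)$. If $\gamma\ge0$, the inequality $\sum_k\log\wb_k\le-K\log K$ finishes the proof, with
\[
C_2=C_0-\gamma K\log K .
\]

Now suppose $\gamma<0$. Let $\tau(\bm w)$ be the sum of the $K-K^*+1$ smallest weights. It is a minimum of finitely many linear functions, hence continuous and concave. If $G(\theta)=G^*$, then $\tau(\bm w)\ge w^*_{\min}$. Indeed, the $K^*-1$ components left out of the sum miss at least one true atom, and the whole mass of that atom is counted in $\tau$. By Assumption A3, Lemma~\ref{away} therefore applies to
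\[
\B=\{\theta\in\Theta:\tau(\bm w)\le w^*_{\min}/2\}.
\]
We work on the event of that lemma and distinguish two cases.

\smallskip
\noindent\underline{Case (I)}: $\qh(\B)<1/2$. By concavity, $\tau(\overline{\bm w})\ge\E_{\qh}\tau\ge w^*_{\min}/4$. The largest term in $\tau(\overline{\bm w})$ is the $K^*$-th largest weight, so $K^*$ of the $\wb_k$ are at least $w^*_{\min}/(4K)$. The other $K-K^*$ are at least $\phi_0/N$. Since $\gamma<0$, we may insert these lower bounds in~\eqref{envelope}. By~\eqref{lam}, the result is the required upper bound, with
\[
C_2=C_0+\gamma\Big\{K^*\log\frac{w^*_{\min}}{4K}+(K-K^*)\log\phi_0\Big\}.
\]

\noindent\underline{Case (II)}: $\qh(\B)\ge1/2$. Subtracting~\eqref{lower} from the inequality of Lemma~\ref{away} gives
\[
\Lh-\log p^*(X^n)\le\Delta_n-2cn+\lambda\log N-C_1+\frac1{12N}.
\]
Once $n$ exceeds a nonrandom threshold, this is at most $\Delta_n-\lambda\log N+C_2$, with $C_2$ as in Case (I). \qed

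\begin{remark}[The constants]
As in \citet{WY}, both $C_1$ and $C_2$ contain the term $C_{\phi_0}$. The remaining terms come from different estimates and are not identical to theirs. The constant $c$, which is obtained by compactness, affects only the probability and the threshold for $n$.
\end{remark}

\subsection{Proof of Corollary~\ref{weights}}

Comparing~\eqref{lower} with~\eqref{envelope} and using~\eqref{lam}, we find
\begin{equation}\label{prod}
-\gamma\log\Big(N^{K-M}\prod_{k=1}^K\wb_k\Big)\le\Delta_n+C_0-C_1+1 .
\end{equation}
If $\gamma>0$, then $M=K$, and the claim follows from $\wb_K\ge\prod_k\wb_k$.

Let $\gamma<0$. In Case (I), the factors $\wb_1,\dots,\wb_{K^*}$ and $N\wb_{K^*+1},\dots,N\wb_K$ of the product in~\eqref{prod} are all bounded below by positive constants. Hence $N\wb_k$ is at most a constant times $e^{\Delta_n/|\gamma|}$ for each $k>K^*$. In Case (II), Lemma~\ref{away} and~\eqref{lower} give $\Delta_n\ge2cn-\mathcal O(\log n)$, so the claimed bound exceeds $1$ for large $n$. \qed

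\end{document}
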